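# On Zadeh's pivot rule with classical tie-breaking: two randomization vertices suffice for an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower bounds of Friedmann and of Disser, Friedmann and Hopp for Zadeh's pivot rule use Markov decision processes (MDPs) with many randomization vertices and a tie-breaking rule tailored to the construction. We show that neither is needed. We give MDPs with $O(n)$ vertices and edges and only two randomization vertices on which Zadeh's rule takes at least $2^n$ iterations. One family works when ties are broken by least index, in a numbering fixed with the instance. A second family works when ties are broken by Dantzig's rule, by largest increase, or by steepest edge. The number two is optimal: with one randomization vertex, Zadeh's rule is strongly polynomial under every tie-breaking rule. The bounds for least-index and Dantzig tie-breaking extend to deterministic discounted MDPs, where Dantzig's rule alone is strongly polynomial. Adding Zadeh's memory can therefore make a strongly polynomial Simplex algorithm exponential.

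## 1 Introduction

The Simplex method [3] solves a linear program by exchanging one basic variable at a time, and a *pivot rule* decides which improving variable enters. The classical choices are the variable of largest reduced cost (Dantzig's rule), of least index, of largest objective increase, or with the steepest edge. Each takes exponentially many steps in the worst case [10, 1, 9, 7].

In these examples, some variables enter very often while others are ignored. Zadeh's LEAST-ENTERED rule [16] is meant to prevent this. It admits only those improving variables that have entered least often so far. Usually there are several, so a second rule must break the tie. It is natural to take a classical rule for this purpose, and Zadeh's rule then acts as a safeguard on top of it.

Friedmann [6] obtained the first superpolynomial lower bound for Zadeh's rule by simulating a binary counter in a Markov decision process (MDP). Disser and Hopp [5] repaired his analysis and asked for a lower bound with natural tie-breaking. Disser, Friedmann and Hopp [4] later proved an exponential bound, again with an artificial tie-breaking rule. Thomas [14] needs only an ordered list to break ties, but works with abstract cube orientations. The constructions in [4, 6] are intricate, and Zadeh [17] has asked for explicit examples that can be tested.

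These MDPs, like the one for Cunningham's rule [2], contain randomization vertices for every bit of the counter. They therefore say nothing about processes with little or no randomness, where pivot rules can behave quite differently. On deterministic discounted MDPs, Dantzig's rule is strongly polynomial by a theorem of Post and Ye [11], whereas Howard's policy iteration is exponential, as shown by Zhong and Ye [18].

***Our contribution.*** We determine how many randomization vertices are needed to make Zadeh's rule exponential, and we do so for each of the four classical tie-breaking rules. All runs start with every entering count equal to zero.

1. There are MDPs with $O(n)$ vertices and edges and **two** randomization vertices on which Zadeh's rule takes at least $2^n$ iterations from a suitable initial policy. This holds for least-index tie-breaking with a suitable numbering (Theorem 3.2). On a second family, it holds for Dantzig, largest-increase and steepest-edge tie-breaking, independently of the numbering (Theorem 4.4).
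2. With at most **one** randomization vertex, Zadeh's rule is strongly polynomial, however ties are broken (Theorem 6.2).
3. With least-index or Dantzig tie-breaking, Zadeh's rule is exponential on **deterministic** discounted MDPs (Theorem 5.2). On this class, the safeguard destroys the strong polynomiality of Dantzig's rule.

Some restriction on tie-breaking is unavoidable in these lower bounds, since every MDP admits a tailored tie-breaking rule that finishes in linearly many steps (see [4, Section 1]).

Two ingredients come from earlier work. Cycles that are left with tiny probability and are used alternately go back to Friedmann [6]. A counter held in two long cycles also appears in [18]. Our increment mechanism is different. The counter is the *total reward* of the better cycle, and the other cycle recovers the digits of the next number from this quantity by successive approximation. In our first construction, every edge is applied exactly once per two increments, so the occurrence records require almost no analysis.

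***Outline.*** Section 2 fixes notation and explains the counting mechanism. Sections 3 and 4 contain the two constructions, and Section 5 transfers them to deterministic processes. Section 6 gives the upper bounds, and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Markov decision processes and the Simplex algorithm

An MDP is a finite directed multigraph with *player vertices*, *randomization vertices* and a sink $\top$. A randomization vertex moves to a player vertex or the sink according to a fixed distribution. By an *edge* we mean an edge $e$ leaving a player vertex; it has a reward $r(e)$. A *policy* $\sigma$ selects one edge at each player vertex. We assume that every policy reaches the sink with probability one.

The value $\mathrm{VAL}_\sigma(v)$ is the expected total reward from $v$. The *reduced cost* of $e=(u,v)$ is
$$\mathrm{rc}_\sigma(e)=r(e)+\mathrm{VAL}_\sigma(v)-\mathrm{VAL}_\sigma(u).$$
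The edge is *improving* if this is positive. *Applying* it replaces the edge selected at $u$ and yields the policy $\sigma[e]$. We use two standard facts [12].

* **(F1)** Applying an improving edge decreases no value.
* **(F2)** If no edge of $\sigma$ is improving for $\tau$, then $\mathrm{VAL}_\sigma\le\mathrm{VAL}_\tau$.

Let $P(e,u)$ be the probability that $u$ is the first player vertex reached after traversing $e$. The associated linear program is
$$\max\sum_e r(e)\xi_e\quad\text{s.t.}\quad\sum_{e\text{ leaving }u}\xi_e-\sum_eP(e,u)\xi_e=1\ \text{ for all player vertices }u,\qquad \xi\ge0 .$$
It is non-degenerate, and its vertices $\xi^\sigma$ correspond to the policies. Simplex pivots correspond to applications of improving edges, with the same reduced costs [6, 12]. Our results thus hold for the Simplex algorithm on this program.

Let $f^\sigma(v)$ be the vector of expected numbers of edge traversals when starting in $v$. Then $\xi^\sigma$ is the sum of $f^\sigma(u)$ over all player vertices $u$. The pivot on $e=(u,v)$ moves in direction
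$$d^e=\mathbf 1_e+f^\sigma(v)-f^\sigma(u).$$

### 2.2 Tie-breaking rules

The *occurrence record* of an edge is the number of times it has been applied. The *candidates* of the LEAST-ENTERED rule are the edges whose record is minimal among the improving edges.

*Least-index* tie-breaking selects the first candidate in a fixed numbering. A *greedy* tie-breaking rule selects a candidate maximizing the *score* $\omega(e)\,\mathrm{rc}_\sigma(e)$, for one of the following weights:

* **(D)** $\omega(e)\in[1,1.1]$ depends only on the tail of $e$. Dantzig's rule is the case $\omega\equiv1$.
* **(I)** $\omega(e)=\xi_e^{\sigma[e]}$. This is the largest-increase rule.
* **(S)** $\omega(e)=1/\|d^e\|_2$. This is the steepest-edge rule.

Any remaining ties may be resolved arbitrarily.

### 2.3 Counting with two coins

Our processes have two *sides*, numbered 0 and 1. Each side has an *entry vertex* $s$ and one randomization vertex $\rho$, its *coin*. The coin moves to $s$ with probability $1-\epsilon$ and to the sink otherwise. Every directed cycle will contain a coin. When discussing one side, we write $\bar\rho$ for the coin of the other side.

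A side is *closed with reward $g$* if the policy leads from $s$ to $\rho$ within the side and collects reward $g$ on the way. Then $\mathrm{VAL}(\rho)=(1-\epsilon)(g+\mathrm{VAL}(\rho))$, that is,
$$\mathrm{VAL}(\rho)=(1-\epsilon)g/\epsilon. \tag{2.1}$$
Now suppose that the *other* side is closed with reward $g$. Put $w(v):=\mathrm{VAL}(v)-\mathrm{VAL}(\bar\rho)$ and $\eta:=\epsilon g$. From $\mathrm{VAL}(\rho)=(1-\epsilon)\mathrm{VAL}(s)$ and (2.1) we get
$$w(\rho)=(1-\epsilon)w(s)-g+\eta. \tag{2.2}$$
Passing through $\rho$ thus costs about $g$. This is how one side reads the number held by the other.

Write $t_i$ for the binary digit of $t$ with weight $2^i$. The next lemma extracts the digits of $g+1$ by comparisons with the fixed thresholds $\theta_i:=2-2^i$. Note that $\theta_{i+1}+2^i=\theta_i$.

**Lemma 2.1.** *Let $g\ge1$ be an integer, let $t=g+1$, and let $0<\eta<1$. Define $z_i:=1+\eta-(t\bmod 2^i)$. Then*

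1. *$z_0=1+\eta$, and $z_i=\eta-g$ whenever $2^i>t$,*
2. *$z_i=z_{i+1}+t_i2^i$ and $\theta_i<z_i<2$,*
3. *$z_{i+1}>\theta_i$ if $t_i=0$, and $z_{i+1}<\theta_i$ if $t_i=1$.*

Throughout, $N:=2^n$.

## 3 Least-index tie-breaking

Let $n\ge2$ and $0<\epsilon\le1/(4N)$. Each side of the process $G_n$ has player vertices $s,x_0,\dots,x_n$ and the $5n+5$ edges in Table 1.

| Edge | From | To | Reward | Range |
|---|---|---|---|---|
| $a_i$ | $x_i$ | $\bar\rho$ | $\theta_i-2N$ | $0\le i\le n$ |
| $o$ | $s$ | $\bar\rho$ | $0$ | |
| $e_i^-,\ e_i^0,\ e_i^+$ | $x_i$ | $x_{i+1}$ | $-2^i,\ 0,\ 2^i$ | $0\le i<n$ |
| $p$ | $x_n$ | $\rho$ | $-2N$ | |
| $b_i$ | $x_i$ | $\bar\rho$ | $\theta_i-N$ | $0\le i<n$ |
| $p'$ | $x_n$ | $\rho$ | $N-1$ | |
| $c$ | $s$ | $x_0$ | $0$ | |

Table 1: One side of $G_n$.

All edges of side 0 precede all edges of side 1. Within a side, the order is
$$a_n,\dots,a_0,\ \ o,\ \ e_0^-,e_0^0,e_0^+,\ \dots,\ e_{n-1}^-,e_{n-1}^0,e_{n-1}^+,\ \ p,\ \ b_0,\dots,b_{n-1},\ \ p',\ \ c .$$

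A side *represents* $t\in\{0,\dots,N-1\}$ if it uses $c$ and $p'$, the edge $e_i^0$ when $t_i=1$, and the edge $e_i^-$ when $t_i=0$. It is then closed with reward $t$.

To reach its next number $t$, a side builds the path $x_0,\dots,x_n$ twice. The first pass computes the digits of $t$ and spends $e_i^0$ exactly when $t_i=0$. In the second pass, Zadeh's rule forbids the spent edges, so $e_i^0$ is available exactly when $t_i=1$.

**Lemma 3.1.** *Let $1\le g\le N-2$. Suppose that side $Y$ represents $g-1$ and the other side represents $g$. Repeatedly apply the first improving edge of $Y$ that has not yet been applied. Then every edge of $Y$ is applied, and in the end $Y$ represents $g+1$.*

For example, for $n=2$ and $g=1$ the sequence is
$$a_2,a_1,a_0,o,\quad p,e_1^+,e_0^0,e_0^+,\quad b_0,b_1,\quad p',e_1^-,e_0^-,e_1^0,c .$$

**Theorem 3.2.** *Start $G_n$ with side 0 representing $0$ and side 1 representing $1$. Then the* LEAST-ENTERED *rule with least-index tie-breaking performs at least $(5n+5)(2^n-2)$ iterations.*

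## 4 Greedy tie-breaking

A greedy rule would not follow the run of Section 3, because the comparisons that determine the digits can have tiny reduced costs. We give these comparisons priority through the occurrence records instead.

A *fast* edge is a bundle of four identical parallel copies. Its applications are spread over the copies, so their records stay low. A *slow* edge is a single edge that is applied once per two increments. Fast edges will always take precedence, and their order will not matter. The tie-breaking rule only has to order the slow edges.

### 4.1 The construction

Let $n\ge16$ and define
$$\kappa=16n,\qquad L_1=\kappa N,\qquad L_0=3\kappa L_1,\qquad\Omega=20\kappa L_0,\qquad\lambda_i=-\Omega-2^{i+1}.$$
Let $0<\epsilon\le1/(4\Omega)$. On side $j$ we write $L=L_j$.

Each side of the process $H_n$ has the entry vertex $s$, two *hubs* $h,h'$, vertices $u_i,q_i$ for $0\le i\le n$, and vertices $x_i$ for $0\le i<n$. We set $x_n:=u_n$ and $x_{n+1}:=\rho$. Table 2 lists the edges.

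| Type | Edge | Reward | Range |
|---|---|---|---|
| slow | first trigger $(h,\bar\rho)$ | $0$ | |
| slow | second trigger $(h',h)$ | $0$ | |
| slow | bit edge $i$: $(u_i,q_i)$ | $2^i$ | $i\le n$ |
| slow | gate $i$: $(q_i,x_{i+1})$ | $0$ | $i\le n$ |
| fast | $(h,\rho)$ and $(h',\rho)$ | $0$ and $1$ | |
| fast | $(s,x_0)$ and $(s,h')$ | $0$ | |
| fast | $(x_i,u_i)$ and $(x_i,q_i)$ | $0$ | $i<n$ |
| fast | test $i$: $(u_i,x_{i+1})$ | $-5L$ | $i\le n$ |
| fast | $(u_i,h)$ | $\lambda_i$ | $i\le n$ |
| fast | $(q_i,h')$ | $\theta_{i+1}-5L$ | $i<n$ |
| fast | $(q_n,h')$ | $-4L$ | |
| fast | opening edge $(q_n,\bar\rho)$ | $\lambda_{n+1}$ | |

Table 2: One side of $H_n$.

Let $N\le t<2N$, so that $t_n=1$. A side *stores* $t$ if it uses the following edges:

* $(h,\rho)$, $(h',\rho)$, $(s,x_0)$, all gates, and bit edge $n$;
* $(x_i,u_i)$ and bit edge $i$, for each $i<n$ with $t_i=1$;
* $(x_i,q_i)$ and test $i$, for each $i<n$ with $t_i=0$.

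The side is then closed with reward $t$. It is *parked at $t$* if it uses the same edges, except that the opening edge replaces gate $n$. For $N<g<2N$, let $\sigma_g$ be the policy in which side $g\bmod2$ stores $g$ and the other side is parked at $g-1$. We do not distinguish between the copies of a fast edge here.

**Lemma 4.1.**

1. *Suppose a side stores $g$ and $\mathrm{VAL}(\rho)\ge\mathrm{VAL}(\bar\rho)$. Its improving edges are exactly its unused bit edges, and their reduced costs are at most $6L$.*
2. *Suppose a side is parked at $g-1$ and the other side is closed with reward $g$. Then $w(\rho)\le-\Omega$. The improving edges of the parked side are the first trigger, with reduced cost at least $\Omega$, and the unused bit edges, with reduced costs at most $6L$.*

*In both cases, every unused fast edge of the side has reduced cost at most $-1$.*

### 4.2 The initial policy

At the start all records are zero, so fast edges have no priority yet. We add a preamble that applies every slow edge once and ends in $\sigma^*:=\sigma_{N+1}$.

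Write $y(v):=\mathrm{VAL}_{\sigma^*}(v)$ and $Z:=40\Omega$. Let $S$ be the set of slow edges not used by $\sigma^*$, and let $T$ be the set of their tails. Each vertex has at most one outgoing slow edge. The process $H_n^+$ arises from $H_n$ as follows.

1. Add a player vertex $k$ with two edges to the sink, of rewards $-10Z$ and $0$.
2. Give each player vertex $v$ of $H_n$ an edge to $k$. Its reward is $y(v)-\frac18$ if $v\in T$, and $y(v)-\frac12$ otherwise.
3. Give each $u\in T$ an edge to the sink of reward $y(u)-\Lambda_u$. Here $\Lambda_u=20\kappa Z$ if $u$ is a hub, and $\Lambda_u=40\kappa^2Z$ otherwise.
4. Subdivide each $e=(u,v)\in S$ by new player vertices into a path $u,m_1,m_2,m_3,m_4,v$. The first edge keeps the name and reward of $e$. The other four are *forward edges* of reward $0$. Give $m_j$ an edge to the sink of reward $y(v)-(10-2j)Z$.

The process $H_n^+$ has at most $14n+31\le\kappa$ player vertices and $O(n)$ edges. For $\epsilon=1/(4\Omega)$, all numbers have $O(n)$ bits.

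In the initial policy, $k$ uses its edge of reward $-10Z$. The vertices of $T$ and all $m_j$ point to the sink, and all other player vertices point to $k$. We extend the policies of $H_n$ to $H_n^+$ by the forward edges and the edge of reward $0$ at $k$.

**Lemma 4.2.** *From the initial policy, the* LEAST-ENTERED *rule with greedy tie-breaking reaches $\sigma^*$. At that time, every slow edge has record $1$, and the copies of each fast edge have been applied at most once in total. No added edge is improving from then on.*

### 4.3 Improving switches and occurrence records

The transition from $\sigma_g$ to $\sigma_{g+1}$ rebuilds the parked side in six phases.

1. The first trigger is applied, and all bit edges are abandoned.
2. The second trigger is applied, and all $q_i$ move to $h'$.
3. The bit edges $0,\dots,n-1$ are applied.
4. Gate $n$ and bit edge $n$ are applied.
5. For $i=n-1,\dots,0$, test $i$ displaces bit edge $i$ if $(g+1)_i=0$, and then gate $i$ is applied.
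6. The side closes, and the other side is parked.

**Lemma 4.3.** *Let $N<g\le2N-2$, and let $Y$ be the parked side of $\sigma_g$. Consider a run in $H_n^+$ from $\sigma_g$ with the following two properties.*

* *(i) Whenever a fast edge is improving, some improving fast edge is applied.*
* *(ii) Otherwise, a greedy rule chooses among the improving slow edges of $Y$ not yet applied in this run, together with the improving slow edges of side 1 if $Y=0$.*

*Then the run reaches $\sigma_{g+1}$. It applies every slow edge of $Y$ exactly once and every fast edge of $Y$ at most twice, and it does not apply the opening edge of $Y$. On the other side, it applies only the opening edge, once.*

The occurrence records enforce (i) and (ii), which gives our main result.

**Theorem 4.4.** *Let $n\ge16$. On $H_n^+$, starting from the initial policy of Section 4.2, the* LEAST-ENTERED *rule with any greedy tie-breaking rule performs at least $(2n+4)(2^n-2)$ iterations. In particular, this holds for Dantzig, largest-increase and steepest-edge tie-breaking.*

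## 5 Deterministic processes

In a *deterministic discounted MDP*, every action has a single successor state, and rewards are discounted by a common factor $\gamma<1$ per step. Our two coins can be replaced by such a discount.

**Lemma 5.1.** *Let $G$ be $G_n$ or $H_n^+$. There is an integer $D=O(n)$, independent of $\epsilon$ and equal to $n+2$ for $G_n$, with the following property. If $\gamma^D=1-\epsilon$, there is a deterministic MDP with discount factor $\gamma$ and $O(n)$ states and actions whose policies and switches correspond to those of $G$. Its reduced costs are those of $G$, multiplied by factors in $[1,1/(1-\epsilon)]$ that depend only on the tail of the edge.*

**Theorem 5.2.** *For every $n\ge16$, and for each of least-index tie-breaking (with a suitable numbering) and Dantzig tie-breaking, there is a deterministic discounted MDP on which the* LEAST-ENTERED *rule performs at least $2^n$ iterations from a suitable initial policy. It has $O(n)$ states and actions and encoding length polynomial in $n$. In the least-index case, $1/(1-\gamma)=4(n+2)2^n$, and the number of iterations is at least $1/(1-\gamma)$.*

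By [11], Dantzig's rule solves every deterministic discounted MDP with $\nu$ states and $m$ actions in $O(\nu^3m^2\log^2\nu)$ iterations. The exponential running time under Dantzig tie-breaking is therefore caused by the occurrence records.

## 6 Upper bounds

Consider a run of the LEAST-ENTERED rule with arbitrary tie-breaking. Let $K$ be the largest record at its end. For $1\le j\le K$, let $\pi_j$ be the policy just before some record reaches $j$ for the first time. With $m$ edges, the run has at most $mK$ iterations.

**Lemma 6.1.** *For $j<K$, every edge is non-improving for at least one policy of the run between $\pi_j$ and $\pi_{j+1}$, inclusive.*

This is enough to show that our constructions use as few randomization vertices as possible.

**Theorem 6.2.** *Consider an MDP with $\nu$ player vertices, $m$ edges and at most one randomization vertex, of arbitrary out-degree. For every initial policy and every tie-breaking rule, the* LEAST-ENTERED *rule performs at most $m\nu(\nu+1)$ iterations.*

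Lemma 6.1 can also be combined with the action elimination argument of [15, 8, 13].

**Theorem 6.3.** *On an MDP with $m$ actions and discount factor $\gamma$, the* LEAST-ENTERED *rule performs at most $m^2\bigl(1+\frac1{1-\gamma}\ln\frac1{1-\gamma}\bigr)$ iterations, for every tie-breaking rule.*

The least-index instances of Theorem 5.2 have $m=O(\log\frac1{1-\gamma})$. Hence the dependence on $1/(1-\gamma)$ in Theorem 6.3 is optimal up to polylogarithmic factors, even for deterministic processes.

## 7 Conclusion

We have shown that Zadeh's rule is exponential with each of the four classical tie-breaking rules, which answers the question of Disser and Hopp [5]. Two randomization vertices suffice for this, and one does not. On deterministic discounted MDPs, restricting Dantzig's rule to least-entered variables turns a strongly polynomial algorithm into an exponential one.

Our proofs do not cover uniformly random tie-breaking. For largest-increase and steepest-edge tie-breaking, they cover the processes with two coins but not the deterministic versions, since Lemma 5.1 does not preserve the weights (I) and (S).

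## A Omitted Proofs

### A.1 Proofs of Sections 2 and 3

*Proof of Lemma 2.1.* Statement 1 is immediate. Statement 2 follows from $t\bmod2^{i+1}=(t\bmod2^i)+t_i2^i$ and $0\le t\bmod2^i\le2^i-1$. If $t_i=0$, then $z_{i+1}=z_i>\theta_i$. If $t_i=1$, then $z_{i+1}=z_i-2^i<2-2^i=\theta_i$. □

*Proof of Lemma 3.1.* Put $t=g+1$ and note that $0<\eta<1$. Call an edge of $Y$ *fresh* until it is applied, and call $e_i^-,e_i^0,e_i^+$ the *level edges* of $x_i$.

**Phase 1: opening.** By (2.1), initially $w(\rho)=-(1-\epsilon)/\epsilon$. Hence
$$w(x_n)=N-1/\epsilon\le-3N<\theta_n-2N,$$
and $a_n$ is applied. Suppose $a_{i+1}$ has just been applied. The level edge used by $x_i$ has reward at most $0$, so $w(x_i)\le\theta_{i+1}-2N<\theta_i-2N$. Thus $a_i$ is applied next.

After $a_0$ we have $w(s)=\theta_0-2N<0$, so $o$ is applied. From now until $c$ is applied, $w(s)=0$, and hence $w(\rho)=z_n$ by (2.2).

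**Phase 2: first pass.** No level edge is improving, because $\theta_{i+1}+2^i=\theta_i$. Since $z_n>\theta_n$, the edge $p$ is applied, giving $w(x_n)=z_n-2N$.

Suppose that $w(x_{i+1})=z_{i+1}-2N$ and that $x_0,\dots,x_i$ still use their $a$-edges. No level edge of $x_0,\dots,x_{i-1}$ is improving. Neither is $e_i^-$, since $z_{i+1}-2^i<\theta_i$. By Lemma 2.1, the first improving level edge of $x_i$ is $e_i^0$ if $t_i=0$, and $e_i^+$ if $t_i=1$. It precedes the level edges of all later vertices, so it is applied. This gives $w(x_i)=z_i-2N$.

After $x_0$ has been treated, every $x_i$ with $i<n$ uses a level edge. Comparing parallel edges shows that the fresh improving level edges are exactly the $e_i^+$ with $t_i=0$. These are applied next. Now all $e_i^+$ are in use. The fresh level edges are all $e_i^-$ and those $e_i^0$ with $t_i=1$. They all have reward at most $0$.

**Phase 3: reset.** For $0\le i\le n$ we now have
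$$w(x_i)=z_n-2N+(N-2^i)<\theta_i-N.$$
Applying $b_i$ does not change the values of $x_{i+1},\dots,x_n$. Hence $b_0,\dots,b_{n-1}$ are improving in turn.

No fresh level edge intervenes. Before $b_i$ is applied, $x_i$ uses the best of its parallel edges. Afterwards, $w(x_i)=\theta_i-N>\theta_{i+1}-N\ge w(x_{i+1})$.

**Phase 4: second pass.** The edge $p'$ is parallel to $p$ and has larger reward, so it is applied. Suppose that $p',e_{n-1}^-,\dots,e_{i+1}^-$ are in use and that $x_0,\dots,x_i$ use their $b$-edges. As in Phase 3, no fresh level edge of $x_0,\dots,x_{i-1}$ is improving. The edge $e_i^-$ offers $x_i$ the value
$$z_n+2^i-1>\theta_n+2^i-1\ge2-N>\theta_i-N,$$
so it is applied next.

After $e_0^-$, the fresh level edges are the $e_i^0$ with $t_i=1$. Each is better than the parallel edge in use, so all of them are applied. The path from $x_0$ to $\rho$ now has reward $t$. Thus $w(x_0)=t+z_n=1+\eta>w(s)$, and the last edge $c$ is applied. □

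*Proof of Theorem 3.2.* Suppose that all records equal $j$, side 0 represents $g-1$, and side 1 represents $g$, where $g\le N-3$. This holds initially with $j=0$ and $g=1$.

The fresh edges of side 0 have minimum record and precede the edges of side 1. The rule therefore follows Lemma 3.1 on side 0. Afterwards all edges of side 0 have record $j+1$, and the edges of minimum record are exactly the fresh edges of side 1. So the rule follows Lemma 3.1 on side 1. This restores the assumption with $j+1$ and $g+2$.

Altogether there are $N-2$ transitions of $5n+5$ iterations each. □

### A.2 Proofs of Section 4

*Proof of Lemma 4.1.* For statement 1, measure values relative to the side's own coin. The hubs $h,h'$ have values $0,1$, and $s$ has value $g\ge N$. All $x_i$ and $q_i$ have values in $[0,2N)$, and all $u_i$ have value at least $-5L$.

An unused bit edge $i$ has reduced cost $5L+2^i\le6L$. The unused edge at $x_i$, for $i<n$, has reduced cost $-2^i$ or $-5L$. An unused test has reduced cost $-5L-2^i$. The edges $(h',h)$, $(s,h')$, $(u_i,h)$ and $(q_i,h')$ have reduced costs at most $-1$, $1-N$, $5L-\Omega$ and $1-4L$, respectively.

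The first trigger and the opening edge have reduced costs at most $0$ and $-\Omega$. These are the only two edges for which we use $\mathrm{VAL}(\rho)\ge\mathrm{VAL}(\bar\rho)$.

For statement 2, observe that (2.2) and $\epsilon\le1/(4\Omega)$ give
$$w(s)-g<w(\rho)\le w(s)-g+\tfrac12\qquad\text{whenever }\lambda_{n+1}\le w(s)\le0. \tag{A.1}$$
On the parked side, $w(q_n)=\lambda_{n+1}$ and $w(s)=\lambda_{n+1}+g-1$. Thus $w(\rho)=\lambda_{n+1}-\delta$ for some $\delta\in[\frac12,1)$. The first trigger has reduced cost $-w(\rho)\ge\Omega$, and gate $n$ has reduced cost $-\delta$.

Relative to $\rho$, the hubs have the same values as when the side stores $g-1$, and its other player vertices have values larger by $\delta$. So the reduced costs of the bit edges are unchanged, and those of the remaining edges are unchanged or smaller. □

The next lemma shows that, in the situations we need, a greedy rule prefers $e$ to $e'$ whenever $\mathrm{rc}(e)>\kappa\,\mathrm{rc}(e')$.

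**Lemma A.1.** *Let $\sigma$ be a policy of $H_n^+$, and consider improving edges $e$ that lie on no cycle of $\sigma[e]$. Suppose that either $\sigma$ has no cycle, or one side is closed and both endpoints of each considered edge lead to its coin. Then the weights of any two considered edges differ by a factor of at most $\kappa$.*

*Proof.* This is clear for (D). For (I), a walk under $\sigma[e]$ traverses $e$ at most once, and the walk from the tail of $e$ does traverse it. So $1\le\xi_e^{\sigma[e]}\le\kappa$.

For (S), the vector $d^e$ has an entry $1$ and at most $\kappa+1$ non-zero entries. If $\sigma$ has no cycle, all entries lie in $[-1,1]$. Otherwise let $\bar\rho$ be the coin of the closed side. For an endpoint $v$ of $e$, the vector $f^\sigma(v)$ is the sum of a vector with entries in $[0,1]$ and either $f^\sigma(\bar\rho)$ or $(1-\epsilon)f^\sigma(\bar\rho)$. The entries of $f^\sigma(\bar\rho)$ are at most $1/\epsilon$, so those of $d^e$ lie in $[-2,2]$. In both cases, $1\le\|d^e\|\le2\sqrt{\kappa+1}\le\kappa$. □

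*Proof of Lemma 4.2.* Extend $y=\mathrm{VAL}_{\sigma^*}$ to $H_n^+$, and define the *deficit* of $v$ as $\Delta(v):=y(v)-\mathrm{VAL}(v)$. For every edge $e=(u,v)$,
$$\mathrm{rc}(e)=\mathrm{rc}_{\sigma^*}(e)+\Delta(u)-\Delta(v). \tag{A.2}$$
In $H_n$, rewards have absolute value at most $2\Omega$, and the $y$-values of non-sink vertices differ by at most $2\Omega$. Hence $|\mathrm{rc}_{\sigma^*}(e)|\le Z/10$ for all fast and slow edges.

The set $T$ consists of the four hubs, the vertex $q_n$ of side 0, and some vertices $u_i$ with $i<n$. By Table 2, a fast edge between two vertices of $T$ leads from a non-hub to a hub, and $\sigma^*$ uses no such edge. Call the player vertices of $H_n$ outside $T$ *ordinary*.

We distinguish four stages. In the first three, no edge into a coin is in use and both entry vertices point to $k$. No single switch can then create a cycle. So Lemma A.1 applies, and edges with a common tail have the same weight under (D) and under (I).

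**Stage I: the edges of $S$ are applied.** Ordinary vertices and coins have deficits between $9.9Z$ and $10.1Z$, and $\Delta(m_j)=(10-2j)Z$. Call $u\in T$ *waiting* while it points to the sink; then $\Delta(u)=\Lambda_u$. Once it uses its slow edge, its deficit lies in $[7.9Z,8.1Z]$.

The slow edge of a waiting vertex $u$ has reduced cost at least $\Lambda_u-8.1Z$. Edges at waiting hubs have reduced cost at most $20\kappa Z$, and edges at non-waiting vertices at most $11Z$. By Lemma A.1, the rule switches at waiting non-hubs as long as there are any, and then at waiting hubs.

When $u$ is switched, the heads of its fast edges therefore have deficit at least $9.9Z$. So every edge at $u$ other than the slow one has reduced cost at most $\Lambda_u-9.8Z$. Moreover, $\|d^e\|^2=3$ for the slow edge, and $\|d^e\|^2\ge3$ for the other improving edges at $u$. Thus the slow edge is chosen.

**Stage II: $k$ switches.** The edge of reward $0$ at $k$ has reduced cost $10Z$. By (A.2), all other reduced costs are at most $3Z$. Under (I), this edge has weight at least $2$ and all others have weight at most $2$. Under (S), its direction has the smallest possible norm $\sqrt2$. So it is chosen. Now ordinary vertices have deficit $\frac12$, and coins have deficit $\frac{1-\epsilon}2$.

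**Stage III: the vertices of $T$ move to $k$.** Suppose $u\in T$ still uses its slow edge. Then $(u,k)$ has reduced cost $\Delta(u)-\frac18\ge7.8Z$, and its direction has norm $2$.

By (A.2) and Lemma 4.1, every fast edge at $u$ has smaller reduced cost. Its direction has norm at least $2$, so its score is smaller too. The candidates at all other kinds of vertices are forward edges, with reduced cost at most $2Z$, and other edges of $\sigma^*$, with reduced cost at most $\frac12$. Their weights are at most $2$ under (I) and at most $1$ under (S). They also have smaller scores than $(u,k)$. Hence all vertices of $T$ move to $k$ before anything else happens.

**Stage IV: $\sigma^*$ is reached.** As long as no edge of $S$ is used, (F2) shows that all deficits are non-negative. By (F1), the player vertices of $H_n$ keep deficits of at most $\frac12$. By (A.2) and Lemma 4.1, no fast edge outside $\sigma^*$ is improving. An abandoned edge to $k$ or the sink offers a constant value, so it never becomes improving again.

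Thus the only improving edges outside $S$ are edges of $\sigma^*$ not yet in use, and these have record $0$. The edges of $S$ have record $1$. So the rule applies edges of $\sigma^*$, each at most once, until none of them is improving.

At that point $\mathrm{VAL}\ge y$ by (F2). Every added edge outside $\sigma^*$ offers its tail $v$ less than $y(v)$, so none of them is in use. Hence the policy is $\sigma^*$, and each of its edges has been applied exactly once. By (F1), no added edge becomes improving later. □

*Proof of Lemma 4.3.* Put $t=g+1$. Unless stated otherwise, vertices, edges and $L$ belong to $Y$. We call the other side the *leader*.

We begin with two observations that apply until $Y$ closes.

First, the values computed below satisfy $w(\rho)<0$. By Lemma 4.1, the only improving edges of the leader are then its unused bit edges. They compete only if $Y=0$, in which case their reduced costs are at most $6L_1=2L/\kappa$.

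Second, whenever a slow edge is chosen, the policies described below lead all vertices of both sides to $\bar\rho$. No improving slow edge then has its tail on the leader's cycle or on the path from $s$ to $\bar\rho$. Thus none of them lies on a cycle after being applied, and Lemma A.1 applies.

Each slow edge selected below has reduced cost greater than $3L$, so it beats all edges of the leader. We need not mention these again.

**Phase 1.** By Lemma 4.1, no fast edge is improving for $\sigma_g$. Since $\Omega>6\kappa L$, the first trigger is chosen, giving $w(h)=0$. We claim that the ensuing fast switches are exactly all edges $(u_i,h)$ and all unused edges $(x_i,u_i)$.

As long as only these switches have been made, (F1) and downward induction on $i$ give
$$\lambda_{n+1}\le w(q_i)\le\lambda_{i+1},\qquad\lambda_{n+1}\le w(x_i)\le\lambda_i\qquad(0\le i\le n).$$
Here we use that $w(u_i)\le\lambda_{i+1}+2^i<\lambda_i$ until $u_i$ moves to $h$. In particular, $(u_i,h)$ is improving until it is applied. After that, $(x_i,u_i)$ is improving unless it is in use.

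No other fast edge becomes improving. Indeed, (A.1) gives $w(h')=w(\rho)+1<w(s)\le\lambda_0$, which excludes $(s,h')$ and $(h,\rho)$. Unused tests and the edges $(q_i,h')$ offer at most $\lambda_0-4L<\lambda_{n+1}$, which is less than the value of their tails. Finally, $w(u_i)>w(q_i)$ whenever $x_i$ points to $u_i$. This proves the claim.

At the end of the phase, $w(x_i)=w(u_i)=\lambda_i$ and $w(q_i)=\lambda_{i+1}$. No bit edge is improving. Gate $n$ has reduced cost at most $4N$, and the second trigger has reduced cost greater than $\Omega$.

**Phase 2.** The second trigger is chosen, giving $w(h')=0$. Let $\tau$ be the policy in which $Y$ uses both triggers, $(s,h')$, all $(q_i,h')$, all $(x_i,q_i)$ and all tests. Under $\tau$,
$$w(s)=0,\qquad w(\rho)=z_{n+1},\qquad w(q_n)=-4L,\qquad w(x_n)=z_{n+1}-5L,$$
and, for $i<n$,
$$w(x_i)=w(q_i)=\theta_{i+1}-5L,\qquad w(u_i)=w(x_{i+1})-5L.$$
We have $-2N<z_{n+1}<\theta_n$, because $t_n=1$. These formulas show that every fast edge outside $\tau$, and every gate $i<n$, has negative reduced cost for $\tau$. By (F2), the values of $\tau$ bound all values from above during the fast switches of this phase. In particular, $w(\rho)+1<0$, so the hubs keep their triggers.

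When no fast edge is improving any more, no edge of $\tau$ is improving. By (F2), the values then equal those of $\tau$, and so the policy is $\tau$.

Each fast edge is applied at most once in this phase. To see this, note that a non-hub vertex has no fast edges other than its edge in $\tau$ and the edge it used at the start of the phase. It never returns to the latter:

* The edges $(u_i,h)$ and the opening edge offer constant values, so (F1) excludes them.
* The edge $(s,x_0)$ offers a negative value, whereas $(s,h')$ offers $0$.
* The edge $(x_i,u_i)$ offers either $\lambda_i$, the old value of $x_i$, or $w(x_{i+1})-5L$. The latter is less than $w(q_i)$, since $w(q_i)\ge w(x_{i+1})$ throughout the phase.

**Phase 3.** For $\tau$, the improving slow edges of $Y$ are the bit edges and gate $n$. Their reduced costs satisfy
$$\mathrm{rc}(\text{bit edge }i)=\theta_i-w(x_{i+1})\ge5L\quad(i<n),$$
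$$4L-2N\le\mathrm{rc}(\text{gate }n)\le4L,\qquad\mathrm{rc}(\text{bit edge }n)\le L+3N.$$
Applying bit edge $i<n$ causes exactly one fast switch, namely $(x_i,u_i)$, and gives $w(x_i)=w(u_i)=\theta_i-5L$. For $i>0$, gate $i-1$ then has reduced cost $0$. So no new edge is improving, and the displayed bounds remain valid for the edges not yet applied.

We claim that, throughout this phase and for every bit edge $i<n$ not yet applied,
$$\omega(\text{gate }n)<\tfrac54\,\omega(\text{bit edge }i),\qquad\omega(\text{bit edge }n)\le2\,\omega(\text{gate }n). \tag{A.3}$$
This is clear for (D).

For (I), note that bit edge $n$ and gate $n-1$ are used by $\sigma^*$ and hence are not subdivided. No vertex leads to $q_n$, so gate $n$ has weight $1$. The only vertex that may lead to $u_n$ is $u_{n-1}$, so bit edge $n$ has weight at most $2$. All weights are at least $1$, and (A.3) follows.

For (S), let $e$ be one of the edges in (A.3). The walks from both endpoints of $e$ lead to $h'$, and at most one of them passes through $\rho$ first. Counting subdivision edges, $d^e$ thus consists of at most $14$ entries in $[-1,1]$ and, on a disjoint support, either $0$ or $\pm\epsilon f^\sigma(h')$. The second part is non-zero for gate $n$ and for bit edge $n$.

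The leader's cycle has at least $2n+3\ge35$ edges, and $\epsilon f^\sigma(h')$ equals $1-\epsilon$ on each of them. Hence $E:=\|\epsilon f^\sigma(h')\|^2\ge30$. All the squared norms are at most $E+14$, and those of gate $n$ and bit edge $n$ are at least $E$. Since $(E+14)/E<25/16$, we obtain (A.3).

Since $2(L+3N)<4L-2N$, it follows that every remaining bit edge $i<n$ beats gate $n$, which in turn beats bit edge $n$. Thus all bit edges $i<n$ are applied, in some order.

**Phase 4.** By the same comparison, gate $n$ is applied next. This raises only the value of $q_n$, to $z_{n+1}$. The only improving edge of $Y$ is then bit edge $n$, with reduced cost $5L+N$. Applying it gives $w(x_n)=z_{n+1}+N=z_n$.

**Phase 5.** Let $i<n$. Suppose that $x_{i+1}$ has just reached the value $z_{i+1}$ and that the vertices with index at most $i$ are as at the end of Phase 3. The only fast edge that can be improving is test $i$. Its reduced cost is $z_{i+1}-\theta_i$, so by Lemma 2.1 it is applied exactly if $t_i=0$.

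If it is applied, $w(x_i)$ rises by less than $N$. No further fast edge becomes improving, and gate $i-1$, if it exists, has reduced cost less than $N$. In either case, gate $i$ has reduced cost $z_{i+1}-\theta_{i+1}+5L>5L>\kappa N$. No other slow edge of $Y$ that has not yet been applied is improving. So gate $i$ is chosen, and $w(q_i)=z_{i+1}$.

If $t_i=1$, then $x_i$ reaches $q_i$ through bit edge $i$. If $t_i=0$, the fast edge $(x_i,q_i)$ is applied. Bit edge $i$ is then improving again, but it is excluded by (ii). In both cases $w(x_i)=z_i$, and the induction continues.

**Phase 6.** Now $w(x_0)=1+\eta>0=w(s)$. The edge $(s,x_0)$ is the only improving fast edge, and applying it closes $Y$ with reward $t$. Apart from its hubs, $Y$ now stores $t$. By (2.1),
$$\mathrm{VAL}(\rho)-\mathrm{VAL}(\bar\rho)=(1-\epsilon)/\epsilon>-\lambda_{n+1}.$$
So the opening edge of the former leader is improving. By the proof of Lemma 4.1, it is the only improving fast edge of that side. Once it is applied, that side is parked at $g$ and has no improving fast edge, and still $\mathrm{VAL}(\rho)-\mathrm{VAL}(\bar\rho)\ge\Omega$.

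Both before and after this switch, the edges $(h,\rho)$ and $(h',\rho)$ of $Y$ are improving until they are applied. No other fast edge of $Y$ is improving, by Lemma 4.1 and because the hubs have at most their final values. These three switches, in any order, produce $\sigma_{g+1}$.

Every slow edge of $Y$ was applied once. The edges $(x_i,u_i)$ were applied only in Phases 1 and 3, and the tests and the edges $(x_i,q_i)$ only in Phases 2 and 5, at most once per phase. Every other fast edge was applied at most once. □

*Proof of Theorem 4.4.* By Lemma 4.2, the run reaches $\sigma_{N+1}$, and the added edges can be ignored from then on. For $j\ge1$, let *round $j$* consist of the two transitions starting at $\sigma_{N+2j-1}$. In the first we have $Y=0$, and in the second $Y=1$. We show by induction over the iterations that conditions (i) and (ii) of Lemma 4.3 hold, and that all slow edges have record $j$ at the start of round $j$.

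At any time in round $j$, the four copies of a fast edge have been applied at most $1+2j$ times in total. If the edge is improving, then all its copies are, and one of them has record at most $(1+2j)/4<j$. All slow edges have record at least $j$. Hence (i) holds.

Suppose no fast edge is improving. By the proof of Lemma 4.3, some slow edge of $Y$ that has not been applied in this transition is improving. It has record $j$, so the candidates are exactly the improving slow edges of record $j$. The slow edges of $Y$ that have already been applied have record $j+1$. Those of the other side have record $j$ if $Y=0$, and $j+1$ if $Y=1$. Hence (ii) holds.

After the round, all slow edges have record $j+1$. The run therefore performs all $N-2$ transitions from $\sigma_{N+1}$ to $\sigma_{2N-1}$, and each of them applies $2n+4$ slow edges. □

### A.3 Proofs of Section 5

*Proof of Lemma 5.1.* Without the transitions out of the coins, the graph is acyclic and no edge enters an entry vertex. So we can assign integer depths $\ell(v)$ that increase along all edges not entering the sink, with $\ell(s)=0$ for both entry vertices and $\ell(\rho)=D$ for both coins. For $G_n$, take $\ell(x_i)=i+1$ and $D=n+2$. For $H_n^+$, number each side in the order $s,x_0,u_0,q_0,\dots,u_n,q_n,h',h$, inserting subdivision vertices after the tail of their edge. Then place $k$ and the coins last.

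Replace each edge $e=(u,v)$ with $v\ne\top$ by a deterministic path of $\ell(v)-\ell(u)$ steps through states with a single action. The first step has reward $\gamma^{-\ell(u)}r(e)$, and the others have reward $0$. If $v$ is a coin, the path ends in the corresponding entry vertex. Edges to the sink are rescaled in the same way and lead directly to an absorbing state of reward $0$.

Paths with the same head share their intermediate states. Only edges into coins, hubs or $k$ need more than a constant number of steps. So there are $O(n)$ states and actions.

Since $\mathrm{VAL}(\rho)=\gamma^D\,\mathrm{VAL}(s)$, the numbers $\gamma^{-\ell(u)}\mathrm{VAL}_\sigma(u)$ satisfy the discounted value equations at the original player vertices. The reduced cost of $e=(u,v)$ is therefore multiplied by $\gamma^{-\ell(u)}\in[1,1/(1-\epsilon)]$. □

*Proof of Theorem 5.2.* For $G_n$, take $\gamma=1-1/(4ND)$ and $\epsilon=1-\gamma^D\le1/(4N)$. Lemma 5.1 preserves the sets of improving edges. By Theorem 3.2, the number of iterations is at least
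$$(5n+5)(N-2)\ge4(n+2)N=1/(1-\gamma).$$

For $H_n^+$, take $\gamma=1-1/(4\Omega D)$ and $\epsilon=1-\gamma^D\le1/(4\Omega)$. By Lemma 5.1, Dantzig tie-breaking in the deterministic process is a greedy rule of type (D) in $H_n^+$. So Theorem 4.4 applies.

In both cases, $\gamma$ has $O(n)$ bits and $D=O(n)$. Hence all numbers are rational and of polynomial length. □

### A.4 Proofs of Section 6

*Proof of Lemma 6.1.* At $\pi_j$, all records are at most $j-1$, and the chosen edge has record $j-1$. So every improving edge has record exactly $j-1$. Likewise, every improving edge at $\pi_{j+1}$ has record $j$. An edge that is improving at both times has therefore been applied in between. Directly after its application, it is not improving. □

*Proof of Theorem 6.2.* We may assume that there is exactly one randomization vertex $\rho$, by adding an unreachable one if necessary. Since all policies reach the sink, there is no cycle of player vertices. By (F1), $\mu:=\mathrm{VAL}(\rho)$ never decreases.

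For a player vertex $u$, let $\alpha_u$ and $\beta_u$ be the largest rewards of paths through player vertices from $u$ to $\top$ and to $\rho$, respectively. We use $-\infty$ if there is no such path. Put
$$F_u(\mu)=\max\{\alpha_u,\beta_u+\mu\},\qquad F_\top(\mu)=0,\qquad F_\rho(\mu)=\mu.$$
Then $\mathrm{VAL}(u)\le F_u(\mu)$, and we call $u$ *tight* if equality holds. A tight vertex has no improving edge.

The at most $\nu$ breakpoints of the functions $F_u$ divide the real line into at most $\nu+1$ intervals, which we take to be open on the left. All $F_u$ are affine on each interval. Fix one interval $J$, and consider the part of the run during which $\mu\in J$.

*A tight vertex $u$ stays tight.* All vertices on its path to $\rho$ or $\top$ are tight, so the next switch leaves this path intact. The value of the path is an affine function of $\mu$ that is bounded by $F_u$ and equals it at the current $\mu$. If $\mu$ is interior to $J$, the two functions agree on all of $J$. Otherwise, $\mu$ is the right endpoint of $J$ and cannot change within $J$.

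*All vertices become tight.* For each $u$, choose an edge $e_u=(u,v)$ with $F_u=r(e_u)+F_v$ at an interior point of $J$, and hence on all of $J$. If $v$ is tight and $e_u$ is not improving, then $u$ is tight. Suppose that $\mu\in J$ from $\pi_j$ to $\pi_{j+\nu}$. By Lemma 6.1 and induction on $i$, every vertex that reaches $\rho$ or $\top$ along at most $i$ chosen edges is tight at $\pi_{j+i}$. So all vertices are tight at $\pi_{j+\nu}$. This is impossible, since that policy has an improving edge.

Each interval thus accounts for at most $\nu$ of the policies $\pi_j$. Hence $K\le\nu(\nu+1)$. □

*Proof of Theorem 6.3.* Let $V^*$ be the optimal value vector, and call $\|V^*-\mathrm{VAL}_\pi\|_\infty$ the *gap* of a policy $\pi$. For an action $e$ at state $u$ with transition distribution $P_e$, Lemma 6.1 and (F1) give
$$\mathrm{VAL}_{\pi_{j+1}}(u)\ge r(e)+\gamma P_e\mathrm{VAL}_{\pi_j}.$$
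Applying this to optimal actions shows that the gap of $\pi_{j+1}$ is at most $\gamma$ times that of $\pi_j$.

Define the *loss* of $e$ as $V^*(u)-r(e)-\gamma P_eV^*\ge0$. The vector $V^*-\mathrm{VAL}_\pi$ is the expected discounted sum of the losses under $\pi$. So $\pi_j$ uses an action whose loss is at least $1-\gamma$ times the gap of $\pi_j$, and every policy using this action has a gap at least as large as that loss.

Let $M=1+\lfloor\frac1{1-\gamma}\ln\frac1{1-\gamma}\rfloor$, so that $\gamma^M<1-\gamma$. The action just found is never used from $\pi_{j+M}$ on. The policies $\pi_1,\pi_{1+M},\pi_{1+2M},\dots$ therefore yield pairwise distinct actions. Hence $K\le mM$, and the run has at most $m^2M$ iterations. □
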